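\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sel}{sel}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharing Hidden Units Between Logical Implications over Common Variables in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restricted Boltzmann machine (RBM) can represent a weighted knowledge base exactly through its minimum energy. Tran's translation does this rule by rule, and spends $k(n-1)$ hidden units on $k$ implications that all mention the same $n$ variables. We show that such rules can share their hidden units. With unrestricted real connection weights, $O(n+kn^{2/3}\log n)$ units are always enough. If each rule may omit up to $t$ of the variables, a further $O(k\sqrt{nt})$ suffice. For random rules that mention every variable, the bound improves with high probability to $O(n+k\sqrt n\log n)$. When $k=o(\sqrt n/\log n)$, the optimum for such random rules is $(1+o(1))n$, asymptotically the cost of a single rule. These savings cannot be reached by hidden units that encode conjunctive clauses. For polynomially many rules that mention every variable and have well-separated counter-models, we prove that $\Omega(kn/\log n)$ units of that kind are necessary.
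\end{abstract}

\section{Introduction}

Neural-symbolic integration starts with a translation of symbolic knowledge into a network \cite{TS94,Pinkas95}. The size of the network then limits how much knowledge the system can hold. Translations usually work one rule at a time: each rule receives its own hidden units, and the size of the network is the sum over the rules.

Tran \cite{Tran17} gave such a translation for restricted Boltzmann machines (RBMs), and it is the basis of Logical Boltzmann Machines \cite{TG21}. A formula is written in strict disjunctive normal form (SDNF), where no two conjunctive clauses hold together, and each conjunctive clause becomes a hidden unit. An implication on $n$ variables takes $n-1$ units, so $k$ of them take $k(n-1)$. Long rules are therefore expensive. For example, a table of $k$ labelled records with $n-1$ Boolean attributes gives $k$ rules of the form ``this label if these attribute values''. Each rule excludes just one assignment, yet each needs $n-1$ units.

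In this paper we ask whether these costs have to add up. Call a rule \emph{full} if it mentions all $n$ variables, and call an assignment that falsifies it a \emph{counter-model}. Under Tran's notion of exact equivalence we prove the following.
\begin{itemize}
\item Any $k$ weighted full rules have an equivalent RBM with $O(n+kn^{2/3}\log n)$ hidden units. So does any formula with $k$ counter-models. Allowing each rule to omit $t$ variables adds $O(k\sqrt{nt})$ units (Theorem~\ref{thm:kb}).
\item For random full rules, $O(n+k\sqrt n\log n)$ units suffice with high probability. If $k=o(\sqrt n/\log n)$, the optimum is $(1+o(1))n$ (Theorem~\ref{thm:random}).
\item If every hidden unit must encode a conjunctive clause, then polynomially many full rules whose counter-models are at distance at least $n/4$ from each other need $\Omega(kn/\log n)$ units (Theorem~\ref{thm:conj}). No better choice of SDNF can therefore give our bounds.
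\end{itemize}
Some overlap between the rules is necessary. For rules on disjoint sets of variables, the rule-by-rule count is optimal to within one unit (Proposition~\ref{prop:lower}).

The idea is to eliminate a variable from a whole group of rules at once. At the counter-models of the group, the variable equals a linear function of the earlier variables. If that function is $\{0,1\}$-valued on all assignments still under consideration, three hidden units perform the elimination, whatever the size of the group. Being $\{0,1\}$-valued is a quadratic condition. A dimension count then bounds the number of variables where it fails by a polynomial in the size of the group, independently of $n$.

Our results concern the number of hidden units. The connection weights we use are at least exponentially large, and some are obtained by the pigeonhole principle, so we do not claim an efficient translation algorithm.

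The next section discusses earlier work. Section~\ref{sec:theory} develops the tools for confining hidden units to a set of assignments. Section~\ref{sec:rules} applies them to logical implications and compares the results with lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}

An RBM with visible state $x\in\{0,1\}^n$ and hidden state $h\in\{0,1\}^m$ has the energy
\[
E(x,h)=-\sum_{i,j}W_{ij}x_ih_j-\sum_i a_ix_i-\sum_j b_jh_j .
\]
Its ranking function is $E_{rank}(x)=\min_hE(x,h)$. The hidden units can be minimised separately. With $[u]_+=\max(u,0)$, this gives
\begin{equation}\label{eq:rank}
-E_{rank}(x)=\sum_i a_ix_i+\sum_{j=1}^m\Big[\sum_iW_{ij}x_i+b_j\Big]_+ .
\end{equation}
Every hidden unit enters \eqref{eq:rank} with a positive sign. This is why rewarding one assignment takes a single unit, while penalising one is much harder.

Representing formulas by minimum energy goes back to Penalty logic \cite{Pinkas95}. The same problem is studied in optimisation as quadratisation, where the penalty of a rule is a positive monomial. If hidden units may interact, logarithmically many suffice for one monomial \cite{BCR20}, but the network is then not an RBM. Ishikawa \cite{Ishikawa11} uses $\lfloor(n-1)/2\rfloor$ non-interacting hidden units and a quadratic term in the visible variables. The quadratic terms of $k$ rules can be collected and represented by $n-1$ further units. This roughly halves the count of \cite{Tran17,TG21}. For general full rules with $k$ polynomial in $n$, we know of no earlier bound of smaller order than $kn$.

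Results on universal approximation give about one hidden unit per model \cite{LB08}, or $O(2^n\log n/n)$ units in general \cite{MR17}. Both are exponential for a formula with few counter-models. Martens et al.\ \cite{Martens13} showed that symmetric functions have small RBMs, and their bound was improved in \cite{GHY19}. For functions of one linear form with small integer coefficients, see \cite{RD26}. The device of cancelling a large convex function against a quadratic comes from this line of work, and we use it in Lemma~\ref{lem:step}(a).

Formulas with few counter-models have also been studied through their ordinary, non-strict DNFs \cite{MTZ06}. The earlier idea closest to ours is due to Aaronson et al.\ \cite{AGGJK21}, who cover all but $k$ points of the cube by hyperplanes. They repeatedly merge two coordinates that agree on the $k$ points, which is guaranteed to be possible while the dimension is exponential in $k$. Our dimension count is what allows groups of polynomial, rather than logarithmic, size. Theorem~\ref{thm:random}(b) is similar in spirit to Uhlig's mass production theorem for circuits \cite{Uhlig74}, but does not use its method.

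\section{Theoretical Study}\label{sec:theory}

\subsection{Knowledge Bases and RBMs}

Throughout, $Q=\{0,1\}^n$, logarithms are to base $2$, and the constants in $O(\cdot)$ are absolute. A \emph{rule} is an implication whose head and body consist of literals on distinct variables. Its counter-models form a subcube of $Q$, which is a single point if the rule is full. A \emph{knowledge base} $\Phi$ consists of $k$ rules with weights $w_1,\dots,w_k>0$. If $C_j$ is the subcube of counter-models of rule $j$, the total weight of the rules satisfied by $x$ is
\begin{equation}\label{eq:sat}
s_\Phi(x)=\sum_jw_j-\sum_jw_j\ind_{C_j}(x).
\end{equation}
For a single formula $\varphi$, we write $s_\varphi(x)\in\{0,1\}$ for its truth value.

\begin{definition}[after \cite{Tran17}]
An RBM is \emph{equivalent} to a knowledge base or formula $\Phi$ if $s_\Phi=-A\,E_{rank}+B$ on $Q$ for some constants $A>0$ and $B$. The least number of hidden units of an equivalent RBM is denoted by $H(\Phi)$.
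\end{definition}

\begin{definition}
Let $X\subseteq Q$ and $f:Q\to\mathbb R$. Then $\cost_X(f)$ is the least $m$ for which there are affine functions $\ell_0,\dots,\ell_m$ with
\[
f=\ell_0+\sum_{j=1}^m[\ell_j]_+\quad\text{on }X.
\]
We write $\cost(f)$ for $\cost_Q(f)$.
\end{definition}

By \eqref{eq:rank} we have $H(\Phi)=\cost(s_\Phi)$. Cost is subadditive. It is unchanged by adding an affine function or multiplying by a positive constant. The first lemma restates the variable elimination of \cite{Tran17} in these terms.

\begin{lemma}\label{lem:tran}
Let the subcube $C$ be obtained from the subcube $C'$ by fixing $e$ more variables. Then $\cost(\ind_C)\le1$ and $\cost(\ind_{C'}-\ind_C)\le e$. In particular, every real multiple of a conjunction of $e$ literals has cost at most $e$.
\end{lemma}

\begin{proof}
The number $\nu(x)$ of conditions of $C$ violated by $x$ is affine in $x$, and $\ind_C=[1-\nu]_+$. The set $C'\setminus C$ is a disjoint union of $e$ subcubes, according to which of the $e$ conditions is the first to be violated. For the last claim take $C'=Q$.
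\end{proof}

\subsection{Selectors}

We will work on small sets $X\subseteq Q$, where affine functions are far more expressive than on the whole cube. The next definition measures a price that is paid once for working on $X$.

\begin{definition}
Let $\Lambda$ be affine. A function on $Q$ is \emph{split by} $\Lambda$ if it agrees with some affine function on each of the three sets $\{\Lambda<0\}$, $\{\Lambda=0\}$ and $\{\Lambda>0\}$. We call $\Lambda$ a \emph{selector for $X$ of price $m$} if $X=\{x\in Q:\Lambda(x)=0\}$ and every function split by $\Lambda$ has cost at most $m$. The least such price is $\sel(X)$, with $\sel(X)=\infty$ if $X$ has no selector.
\end{definition}

Taking $\Lambda=0$ shows that $\sel(Q)=0$.

\begin{lemma}\label{lem:lift}
Let $\Lambda$ be a selector for $X$ of price $m$. If $f$ is affine on $\{\Lambda<0\}$ and affine on $\{\Lambda>0\}$, then $\cost(f)\le m+\cost_X(f)$. In particular, if $f$ vanishes outside $X$, then
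\[
\cost(f)\le\sel(X)+\cost_X(f).
\]
\end{lemma}

\begin{proof}
Write $f=\ell_0+\sum_j[\ell_j]_+$ on $X$, with $\cost_X(f)$ terms in the sum. Choose $M>0$ such that $M|\Lambda|\ge|\ell_j|$ on $Q\setminus X$ for all $j$. The function $[M\Lambda+\ell_j]_+$ is zero on $\{\Lambda<0\}$, affine on $\{\Lambda>0\}$, and equal to $[\ell_j]_+$ on $X$. Hence $f-\sum_j[M\Lambda+\ell_j]_+$ is split by $\Lambda$, and its cost is at most $m$.
\end{proof}

Selectors are built by imposing one equation at a time. There is a general step and a cheap step.

\begin{lemma}\label{lem:step}
Let $X\subseteq Q$ be nonempty, let $L$ be affine, and let $X'=\{x\in X:L(x)=0\}$.
\begin{enumerate}
\item[(a)] Suppose that $L$ depends on at most $e$ variables, and that its values on $X$ are integers differing by at most an integer $\rho$. Then $\sel(X')\le\sel(X)+e+\rho$.
\item[(b)] Suppose that $L=x_i-a$, where $a$ is affine and takes only the values $0$ and $1$ on $X$. Then $\sel(X')\le\sel(X)+3$.
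\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be a selector for $X$ of least price, and put $\Lambda'=\Lambda+\varepsilon L$. For small $\varepsilon>0$, the sign of $\Lambda'$ is that of $\Lambda$ on $Q\setminus X$ and that of $L$ on $X$. Its zero set in $Q$ is therefore $X'$. Let $f$ be split by $\Lambda'$. Then $f$ is affine on $\{\Lambda<0\}$ and on $\{\Lambda>0\}$. By Lemma~\ref{lem:lift}, it remains to show that $\cost_X(f)$ is at most $e+\rho$ in case (a) and at most $3$ in case (b). All identities below are on $X$.

(a) Let $K=L-\min_XL$, which takes values in $\{0,\dots,\rho\}$. Since $f$ is affine on each level set of $K$, there are affine functions $\alpha_c$ with
\[
f=\alpha_0+\sum_{c=1}^{\rho}\ind[K\ge c]\,\alpha_c .
\]
If $M$ exceeds all values of all $|\alpha_c|$, then
\[
\big[M(2K-2c+1)+\alpha_c\big]_+=\ind[K\ge c]\,\big(M(2K-2c+1)+\alpha_c\big).
\]
Summing over $c$ and using $\sum_{c=1}^K(2K-2c+1)=K^2$, we obtain
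\[
f=\alpha_0+\sum_{c=1}^{\rho}\big[M(2K-2c+1)+\alpha_c\big]_+-MK^2 .
\]
Expanding one factor $K$ writes $-MK^2$ as an affine function plus at most $e$ terms $x_i\beta_i$ with $\beta_i$ affine. Each of these costs at most one unit, because $x_i\beta_i=[\beta_i+M'(2x_i-1)]_+-M'x_i$ for large $M'$.

(b) Here $L\in\{-1,0,1\}$, so $f=\beta+\ind[L=1]\,\alpha+\ind[L=-1]\,\gamma$ for some affine $\alpha,\beta,\gamma$. For large $M$,
\[
f=\beta+\big[M(2L-1)+\alpha\big]_++\big[M(-2L-1)+\gamma\big]_+-M|L| .
\]
Since $x_i$ and $a$ both lie in $\{0,1\}$, we have $-|L|=2[x_i+a-1]_+-x_i-a$. This supplies the third unit.
\end{proof}

\begin{example}
For even $n$, let $\varphi=(x_1\oplus x_2)\vee(x_3\oplus x_4)\vee\dots\vee(x_{n-1}\oplus x_n)$. Its $2^{n/2}$ counter-models form the set $X$ defined by the equations $x_{2i}=x_{2i-1}$. Each equation is a cheap step, so $\sel(X)\le3n/2$. The function $s_\varphi=1-\ind_X$ is split by any selector for $X$. Hence $H(\varphi)\le3n/2$.
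\end{example}

\section{Logical Implications over Common Variables}\label{sec:rules}

\subsection{Representation}

Given assignments $p^1,\dots,p^r\in Q$, the \emph{column} of the variable $x_i$ is the vector $(p^1_i,\dots,p^r_i)\in\{0,1\}^r$. A linear relation between columns is an equation satisfied by all $r$ assignments. Put
\[
d=d(r)=\lceil4r\log(2r)\rceil .
\]
The usual pigeonhole argument for Siegel's lemma provides short relations.

\begin{lemma}\label{lem:short}
In any list of $d+1$ vectors from $\{0,1\}^r$, some vector is a linear combination of the others with coefficients in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
The $2^{d+1}$ subset sums lie in $\{0,\dots,d+1\}^r$. Since $\log(2r)\le r$, we have $d+2\le4r^2+3\le(2r)^4$, and so $(d+2)^r\le2^d$. Two different subsets therefore have the same sum. Subtracting the two sums gives the relation.
\end{proof}

\begin{theorem}\label{thm:group}
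If $f:Q\to\mathbb R$ is nonzero on at most $r$ assignments, then
\[
\cost(f)\le3n+d(d+1)^2+rd=3n+O\big(r^3\log^3(2r)\big).
\]
\end{theorem}

\begin{proof}
The bound increases with $r$, so we may assume that $f$ is nonzero at exactly $r$ assignments $p^1,\dots,p^r$. If $n\le d$, Lemma~\ref{lem:tran} gives $\cost(f)\le rd$. Assume that $n>d$.

\emph{Ordering the variables.} While more than $d$ variables remain, apply Lemma~\ref{lem:short} to the columns of $d+1$ of them, and remove a variable whose column is expressed by the others. Number the variables so that those removed first come last. For each $i>d$ we obtain a linear form $a_i(x_1,\dots,x_{i-1})$ such that $x_i=a_i(x)$ at $p^1,\dots,p^r$. It has at most $d$ nonzero coefficients, each equal to $\pm1$. Define
\[
X_d=Q,\qquad X_i=\{x\in X_{i-1}:x_i=a_i(x)\}\quad(d<i\le n).
\]
All these sets contain $p^1,\dots,p^r$.

\emph{Counting the expensive steps.} Write $y=(x_1,\dots,x_d)$. Define linear forms on $\mathbb R^d$ by $\phi_i(y)=y_i$ for $i\le d$, and $\phi_i=a_i(\phi_1,\dots,\phi_{i-1})$ for $i>d$. By induction, for $i>d$ every $x\in X_{i-1}$ satisfies
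\begin{equation}\label{eq:param}
x_j=\phi_j(y)\ \text{ for all }j<i,\qquad a_i(x)=\phi_i(y).
\end{equation}
Let $q_i=\phi_i^2-\phi_i$, regarded as a polynomial in $y_1,\dots,y_d$. Call an index $i>d$ \emph{new} if $q_i$ is not in the linear span of $q_1,\dots,q_{i-1}$. The polynomials of degree at most two without constant term form a space of dimension $d+d(d+1)/2$, and $q_1,\dots,q_d$ are independent. So at most $d(d+1)/2$ indices are new.

If $i$ is new, Lemma~\ref{lem:step}(a) with $e=\rho=d+1$ gives
\[
\sel(X_i)\le\sel(X_{i-1})+2(d+1).
\]
Suppose that $i>d$ is not new, and let $x\in X_{i-1}$. By \eqref{eq:param}, $q_j(y)=x_j^2-x_j=0$ for all $j<i$. Hence $q_i(y)=0$, which says that $a_i(x)\in\{0,1\}$. Lemma~\ref{lem:step}(b) now gives $\sel(X_i)\le\sel(X_{i-1})+3$. In total,
\[
\sel(X_n)\le3n+d(d+1)^2 .
\]

\emph{Representing $f$.} An assignment in $X_n$ is determined by its first $d$ variables. On $X_n$, the indicator of $p^j$ is therefore a conjunction of $d$ literals, and Lemma~\ref{lem:tran} gives $\cost_{X_n}(f)\le rd$. Since $f$ vanishes outside $X_n$, Lemma~\ref{lem:lift} completes the proof.
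\end{proof}

A knowledge base is now handled by dividing its rules into groups.

\begin{theorem}\label{thm:kb}
Let $\Phi$ be a knowledge base of $k$ rules over $n\ge2$ variables, where each rule omits at most $t$ variables and $0\le t\le n$. Then
\[
H(\Phi)=O\big(n+kn^{2/3}\log n+k\sqrt{nt}\big).
\]
Every formula on $n$ variables with $k$ counter-models satisfies this bound with $t=0$.
\end{theorem}

\begin{proof}
Let $r=\lceil\min(n^{1/3}/\log n,\sqrt{n/t})\rceil$, ignoring the second entry if $t=0$. Then $d(r)=O(n^{1/3})$ and $r^2t\le4n$.

Consider a group of at most $r$ rules. Let $U$ be the set of variables omitted by at least one of them, so that $|U|\le rt$. For each rule $j$ of the group, let $C'_j\supseteq C_j$ be obtained by dropping the conditions on variables in $U$. Up to a constant, the contribution of the group to \eqref{eq:sat} is
\[
\sum_jw_j(\ind_{C'_j}-\ind_{C_j})+\sum_j(-w_j)\ind_{C'_j}.
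\]
The first sum has cost at most $r^2t\le4n$, by Lemma~\ref{lem:tran}. The second depends only on the variables outside $U$, and is nonzero on at most $r$ assignments to those variables. By Theorem~\ref{thm:group} its cost is $O(n)$.

The rules can be divided into at most $1+k/r$ groups, and $n/r\le n^{2/3}\log n+\sqrt{nt}$. This proves the bound. For a formula $\varphi$ with $k$ counter-models, $s_\varphi$ differs by a constant from \eqref{eq:sat} for $k$ full rules of weight one.
\end{proof}

\subsection{Random Rules}

For random rules we can improve both terms of Theorem~\ref{thm:group}. We begin by showing that one fixed matrix of connection weights serves all full rules. Only the biases need to depend on the rule.

\begin{lemma}\label{lem:common}
There are linear forms $u_1,\dots,u_{n+2}$ on $\mathbb R^n$ with the following property. For every $p\in Q$ and $v\in[-\frac12,\frac12]$, there are real numbers $b_0,\dots,b_{n+2}$ such that
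\[
v\,\ind[x=p]=b_0+\sum_{i=1}^{n+2}[u_i(x)+b_i]_+\qquad\text{for all }x\in Q .
\]
\end{lemma}

\begin{proof}
Let $D_0=0$ and $D_i=2D_{i-1}+x_i-p_i$. These are integer-valued affine functions whose linear parts do not depend on $p$. Moreover, $D_n=0$ exactly when $x=p$. Put $\theta=v+\frac12$ and $\psi_n(D)=[D+\frac12]_++[D-\frac12]_+$. Checking the cases $D_n\le-1$, $D_n=0$ and $D_n\ge1$ gives
\begin{equation}\label{eq:start}
v\,\ind[x=p]=[D_n+\theta]_++[D_n-\theta]_+-\psi_n(D_n).
\end{equation}

Call $\psi:\mathbb Z\to\mathbb R$ a \emph{ramp of slope $c$} if its increments $\psi(D+1)-\psi(D)$ are nondecreasing, equal $0$ for $D\le-2$, and equal $c$ for $D\ge1$. Thus $\psi_n$ is a ramp of slope $2$.

Suppose that $\psi_i$ is a ramp of slope $c$, and let $\sigma=\psi_i(1-p_i)-\psi_i(-p_i)\in[0,c]$. For every integer $D$,
\[
\psi_i(2D+1-p_i)-\psi_i(2D-p_i)=[\sigma+cD]_+-[\sigma+cD-c]_+ ,
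\]
since both sides equal $0$, $\sigma$ or $c$ according as $D\le-1$, $D=0$ or $D\ge1$. Define
\[
\psi_{i-1}(D)=\psi_i(2D-p_i)+[\sigma+cD]_+ .
\]
This is the sum of ramps of slopes $2c$ and $c$, so it is a ramp of slope $3c$. Checking $x_i=0$ and $x_i=1$ gives
\[
-\psi_i(D_i)=[\sigma+cD_{i-1}-cx_i]_+-\psi_{i-1}(D_{i-1}).
\]
Substitute this into \eqref{eq:start} for $i=n,\dots,1$. Each step adds one unit, and the last remainder $\psi_0(0)$ is a constant. At step $i$ we have $c=2\cdot3^{n-i}$, so the linear part of each unit is independent of $p$ and $v$.
\end{proof}

The biases can be supplied by the visible variables themselves, provided that affine functions can tell which rule is relevant. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$.

\begin{definition}
A set $X\subseteq Q$ containing $p^1,\dots,p^r$ \emph{indexes} these assignments if there is an affine map $z=(z_1,\dots,z_r)$ such that $z(X)\subseteq\{e_1,\dots,e_r\}$ and $z(p^j)=e_j$ for every $j$.
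\end{definition}

\begin{proposition}\label{prop:index}
If $X$ indexes $p^1,\dots,p^r$ and $f$ vanishes at all other assignments, then $\cost(f)\le\sel(X)+n+2$.
\end{proposition}

\begin{proof}
Scale $f$ so that $|f|\le\frac12$. Let $b^j_0,\dots,b^j_{n+2}$ be the numbers given by Lemma~\ref{lem:common} for $p=p^j$ and $v=f(p^j)$. If $x\in X$ and $z(x)=e_j$, then $x\ne p^l$ for all $l\ne j$, and so $f(x)=f(p^j)\ind[x=p^j]$. Consequently
\[
f=\sum_jb_0^jz_j+\sum_{i=1}^{n+2}\Big[u_i+\sum_jb_i^jz_j\Big]_+\quad\text{on }X.
\]
Now apply Lemma~\ref{lem:lift}.
\end{proof}

\begin{example}
Take $r$ full rules in which $x_1,\dots,x_r$ encode a categorical attribute, with a different category for each rule. That is, the counter-model of rule $j$ begins with $e_j$, and its other entries are arbitrary. The set $X=\{x:x_1+\dots+x_r=1\}$ indexes the counter-models through $z_j=x_j$, and $\sel(X)\le2r$ by Lemma~\ref{lem:step}(a). Thus $n+2r+2$ hidden units suffice. For $100$ rules on $1000$ variables this is $1202$ units, compared with $99900$ when the rules are encoded separately.
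\end{example}

Random rules have no such attribute, but one can be constructed from their columns.

\begin{lemma}\label{lem:random}
Let $r\ge2$ and $N=16\,d(r)$, and let $p^1,\dots,p^r$ be independent and uniform in $Q$. With probability at least $1-(3/4)^{\lfloor n/(8N)\rfloor}$, they are indexed by a set $X$ with $\sel(X)\le20N^2$.
\end{lemma}

\begin{proof}
The columns are independent and uniform in $\{0,1\}^r$. It suffices to show that a block of $8N$ variables yields such a set with probability at least $1/4$, since disjoint blocks are independent. Divide the block into $N$ \emph{base} variables, denoted by $y$, and $7N$ \emph{test} variables.

\emph{Representing columns.} Let $G\subseteq\{0,1\}^r$ be the set of vectors that are combinations of the base columns with coefficients in $\{-1,0,1\}$. For each $c\in G$, fix a linear form $a_c(y)$ with such coefficients and with $a_c(p^j)=c_j$ for all $j$. These choices depend only on the base columns.

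Append an independent uniform vector $c$ to the base columns. By Lemma~\ref{lem:short}, at most $d$ of these $N+1$ vectors fail to be a $\{-1,0,1\}$-combination of the other $N$. By symmetry, $\Pr[c\notin G]\le d/(N+1)<1/16$. Markov's inequality then shows that $|G|\ge\frac78\,2^r$ with probability at least $1/2$. Fix base columns for which this holds.

\emph{Defining the index.} The set $G$ contains more than half of $\{0,1\}^r$. So for each $j$ it contains a pair $\{c,c+e_j\}$. Choose one and put $z_j=a_{c+e_j}-a_c$. Then $z(p^j)=e_j$ for all $j$.

Consider the forms
\begin{equation}\label{eq:edges}
a_{c+e_j}-a_c-z_j,\qquad 1\le j\le r,\quad\{c,c+e_j\}\subseteq G .
\end{equation}
They vanish at $p^1,\dots,p^r$ and have integer coefficients in $[-4,4]$. Let $X_1$ be their common zero set in $Q$. They involve only $N$ variables, so at most $N$ of them already define $X_1$. Lemma~\ref{lem:step}(a), with $e=N$ and $\rho=4N$, gives $\sel(X_1)\le5N^2$.

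\emph{Testing.} Call $y\in\{0,1\}^N$ \emph{good} if $a_c(y)\in\{0,1\}$ for more than $\frac34\,2^r$ vectors $c\in G$. Say that $c$ \emph{rejects} $y$ if $c\in G$ and $a_c(y)\notin\{0,1\}$. If $y$ is not good, a uniform $c$ rejects it with probability at least $1/8$. Hence every $y$ that is not good is rejected by some test column, with probability at least $1-2^N(7/8)^{7N}\ge1/2$. Assume that this happens.

For each test variable $x_i$ whose column $c$ lies in $G$, impose the equation $x_i=a_c(y)$. Let $X_2\subseteq X_1$ be the resulting set. It contains $p^1,\dots,p^r$, and each of its points has a good $y$. Lemma~\ref{lem:step}(a) gives
\[
\sel(X_2)\le5N^2+14N(N+1).
\]

\emph{The values of the index.} Let $x\in X_2$ and $j\ne l$. Partition $\{0,1\}^r$ into squares $\{c,c+e_j,c+e_l,c+e_j+e_l\}$. Since $y$ is good, some square lies in $G$ and has all four corresponding forms taking values in $\{0,1\}$ at $y$. The forms \eqref{eq:edges} vanish at $y$, so these four values are
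\[
a_c(y),\quad a_c(y)+z_j(y),\quad a_c(y)+z_l(y),\quad a_c(y)+z_j(y)+z_l(y).
\]
It follows that $|z_j(y)|+|z_l(y)|\le1$. This holds for all pairs $j\ne l$, and $z(y)$ has integer entries. Therefore $z(y)\in\{0,\pm e_1,\dots,\pm e_r\}$.

Finally, $L=z_1+\dots+z_r-1$ depends on at most $N$ variables and takes values in $\{-2,-1,0\}$ on $X_2$. The set $X=\{x\in X_2:L(x)=0\}$ indexes $p^1,\dots,p^r$. By Lemma~\ref{lem:step}(a) and $N\ge16$,
\[
\sel(X)\le5N^2+14N(N+1)+N+2\le20N^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:random}
Let $\Phi$ consist of $k=k(n)\ge1$ full rules whose counter-models are independent and uniform in $Q$. With probability tending to one as $n\to\infty$, the following hold for all positive rule weights simultaneously.
\begin{enumerate}
\item[(a)] $H(\Phi)=O(n+k\sqrt n\log n)$.
\item[(b)] If $k=o(\sqrt n/\log n)$, then $H(\Phi)=(1+o(1))n$.
\end{enumerate}
\end{theorem}

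\begin{proof}
(a) Let $r=\lceil\sqrt n/\log n\rceil$, so that $N=O(\sqrt n)$ in Lemma~\ref{lem:random}. Divide the counter-models into $g=\lceil k/r\rceil$ groups of size $r$, completing the last group with independent uniform assignments of weight zero. For each group, the conclusion of Lemma~\ref{lem:random} fails with probability $e^{-\Omega(\sqrt n)}$.

If it holds, the group contributes a function of cost $O(n)$ to \eqref{eq:sat}, by Proposition~\ref{prop:index}. Otherwise the cost is at most $rn$, by Lemma~\ref{lem:tran}. By Markov's inequality, more than $g/r$ groups fail with probability at most $re^{-\Omega(\sqrt n)}=o(1)$. Outside this event the total cost is $O(gn)$, as required.

(b) Use a single group, with $r=\max(k,2)$. Then $N=o(\sqrt n)$, and with probability $1-o(1)$ we have $H(\Phi)\le n+2+20N^2=n+o(n)$. The matching lower bound is Proposition~\ref{prop:lower}(b) below.
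\end{proof}

\subsection{Comparison to Confidence Rules and to General RBMs}

\subsubsection*{Confidence rules}

We call an RBM a \emph{confidence-rule RBM} if the contribution of every hidden unit to \eqref{eq:rank} is a positive multiple of the indicator of a subcube. The visible biases are arbitrary. This covers the translations in Theorems 1 and 2 and Proposition 1 of \cite{Tran17}, for any choice of SDNFs and after any merging of equal clauses. It also allows the conjunctive clauses to overlap.

\begin{theorem}\label{thm:conj}
Let $n\ge2$, and let $\Phi$ consist of $k$ full rules whose counter-models are at pairwise Hamming distance at least $n/4$. Every confidence-rule RBM equivalent to $\Phi$ has at least
\[
k\left(\frac{n}{152\log(kn)}-2\right)
\]
hidden units.
\end{theorem}

\begin{proof}
Let $m$ be the number of hidden units, and put $\lambda=\log(kn)\ge1$. We may assume that $m+k\le kn$. Call the $m$ subcubes of the hidden units, together with the $k$ counter-models viewed as subcubes of dimension zero, the \emph{pieces}. By \eqref{eq:rank} and \eqref{eq:sat}, there are coefficients $c_C>0$ such that
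\begin{equation}\label{eq:pieces}
\sum_{\text{pieces }C}c_C\ind_C\quad\text{is affine on }Q .
\end{equation}
A piece is \emph{small} if its dimension is less than $n/8$. It is \emph{near} $p$ if it contains a point within distance $n/16$ of $p$. By the triangle inequality, a small piece is near at most one counter-model.

Fix a counter-model $p$. A piece that is not near $p$ fixes more than $n/16$ variables to values different from those of $p$. Draw $\lceil16\lambda\rceil$ variables independently and uniformly. They miss all these variables with probability at most $e^{-\lambda}<1/(kn)$. By a union bound, there is a set $R$ of at most $17\lambda$ variables such that the subcube
\[
F=\{x\in Q:x_i=p_i\text{ for all }i\in R\}
\]
meets only pieces that are near $p$.

For an integer $D$ with $1\le D\le n/8$, let $f_D$ be the part of the sum \eqref{eq:pieces} coming from pieces of dimension less than $D$. The indicators of all other pieces have degree at most $n-D$. By \eqref{eq:pieces}, the multilinear polynomial representing $f_D$ also has degree at most $n-D$. Its restriction to $F$ is nonzero, because $f_D(p)>0$.

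A nonzero multilinear polynomial of degree at most $e$ in $\nu$ variables is nonzero on at least $2^{\nu-e}$ Boolean points. Indeed, it remains a nonzero polynomial under every assignment to the variables outside a monomial of largest degree. Thus $f_D$ is nonzero on at least $2^{D-|R|}$ points of $F$. There are at most $2^\lambda$ pieces, so some piece of dimension less than $D$ meets $F$ in at least $2^{D-18\lambda}$ points. This piece is small, is near $p$, and has dimension in $[D-18\lambda,D)$.

Let $D$ run through the positive multiples of $\lceil18\lambda\rceil\le19\lambda$ that are at most $n/8$. The corresponding intervals are disjoint, so at least $n/(152\lambda)-1$ small pieces are near $p$. Summing over the counter-models gives $m+k\ge k\,(n/(152\lambda)-1)$.
\end{proof}

\begin{example}
Take $k$ random full rules, where $\sqrt n/\log n\le k\le n^{10}$. By Hoeffding's inequality, the distance condition of Theorem~\ref{thm:conj} fails with probability at most $k^2e^{-n/8}$. With high probability, every equivalent confidence-rule RBM therefore has $\Omega(kn/\log n)$ hidden units, whereas Theorem~\ref{thm:random} gives an RBM with $O(k\sqrt n\log n)$. Requiring each hidden unit to be readable as a conjunctive clause costs a factor of $\Omega(\sqrt n/\log^2n)$.
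\end{example}

\subsubsection*{General RBMs}

It remains to check that the term $n$ in our bounds is needed, and that the rules must overlap. Both follow from convexity. Reading an assignment from the signs of a kernel vector, as we do below, is familiar from the theory of linear autarkies \cite{Kullmann00}.

\begin{proposition}\label{prop:lower}
Let $\Phi$ be a knowledge base of $k\ge1$ rules.
\begin{enumerate}
\item[(a)] If the variable sets of the rules partition the $n$ variables, then $H(\Phi)\ge n-k-1$.
\item[(b)] If all rules are full, then $H(\Phi)\ge n-\log k-2$.
\end{enumerate}
\end{proposition}

In case (a), the translation of \cite{Tran17} uses $n-k$ hidden units.

\begin{proof}
(a) After complementing variables, we may assume that each rule is the disjunction of the variables in its block. Let $f=\ell_0+\sum_{j=1}^m[\ell_j]_+$ agree with $s_\Phi$ on $Q$. This function is convex on $\mathbb R^n$.

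Suppose that $m+1+k<n$. Then there is a vector $v\ne0$ that is annihilated by the linear parts of $\ell_0,\dots,\ell_m$ and sums to zero on every block. On blocks where $v$ is identically zero, put $x_i=1$. On the other blocks, put $x_i=1$ if $v_i>0$ and $x_i=0$ otherwise. This assignment satisfies every rule, so $f(x)=\sum_jw_j$.

For small $\varepsilon>0$, the point $\xi=x-\varepsilon v$ lies in $[0,1]^n$ and satisfies $f(\xi)=f(x)$. On a block where $v$ is not identically zero, all coordinates of $\xi$ are less than $1$. A random assignment with independent coordinates and mean $\xi$ therefore violates some rule with positive probability. Jensen's inequality gives $f(\xi)<\sum_jw_j$, a contradiction.

(b) While at least two distinct counter-models remain, choose a variable on which they disagree, and fix it to a value taken by at most half of them. After at most $\log k$ steps, exactly one counter-model remains. Fixing variables does not increase the cost. The claim now follows from (a), applied to one rule on the remaining variables, and it is trivial if no variables remain.
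\end{proof}

\section{Conclusion}\label{sec:conclusion}

The hidden units needed for a knowledge base can be polynomially fewer than the sum over its rules. For large sets of implications on the same $n$ variables, the cost per rule falls from $n-1$ to $O(n^{2/3}\log n)$ in the worst case, and to $O(\sqrt n\log n)$ for random rules. Translations into conjunctive clauses can save at most a logarithmic factor on polynomially many well-separated full rules.

Our bounds have the optimal order for up to $n^{1/3}/\log n$ arbitrary full rules, and the optimal leading constant for $o(\sqrt n/\log n)$ random ones. For larger knowledge bases we have not shown that the exponents $2/3$ and $1/2$ are optimal. It is also open whether polynomial savings are possible with small connection weights, or when each rule omits a constant fraction of the variables.

\end{document}
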